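\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Block scaling determines the exact minimax rate of multi-agent, strongly convex quadratic programs with high-dimensional separable constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study programs in which a public quadratic cost couples $m$ agents through the same matrix $Q$ in each of $N$ time slots, while every agent holds a private compact convex constraint set. We ask how fast a decentralized scheme can converge for a given $Q$. For every positive definite $Q$ we show that, as $N\to\infty$, the minimax relative error after $k$ communication rounds, in an explicit norm, tends to $((\sqrt{\kappa_\star}-1)/(\sqrt{\kappa_\star}+1))^k$. Here $\kappa_\star$ is the least condition number of $Q$ under block diagonal scaling. The lower bound covers all randomized protocols with unlimited local computation and messages of $2^{o(N)}$ bits. Peaceman--Rachford splitting attains it with messages slightly longer than linear in $N$. The rate cannot be recovered from two-agent bounds: for some couplings, $m$ agents need order $m$ rounds per digit of accuracy, whereas any two coalitions that partition them need only order $\sqrt m$. In the same regime we find the optimal linear factor for strongly convex slot costs with bounded, uniformly continuous Hessian, and for irreducible, diagonally monotone quadratic games with one variable per agent and slot. For singular $Q$ we find the asymptotic constant of the $1/k^2$ rate up to an absolute factor.
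\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{n} many coordination problems, such as the charging of a fleet of electric vehicles, the cost is common knowledge but each constraint is known to one agent only. These problems are solved by alternating parallel local computations with rounds of communication, and the number of rounds measures the price of keeping the constraints local.

Deori, Margellos and Prandini \cite{DMP} analyzed a regularized Jacobi iteration for this setting. For a convex quadratic cost with matrix $Q$, they proved convergence once the regularization coefficient exceeds the largest eigenvalue of the off-diagonal part of $Q$. They stressed that this threshold, unlike the step-size rule of a gradient method, reflects only the coupling between the agents. This raises a question that the analysis of one algorithm cannot settle: which property of a given $Q$ determines how many rounds are needed? We answer it for general convex constraint sets of high dimension.

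\subsection{Related work}

Banjac, Margellos and Goulart \cite{BMG} gave conditions for linear convergence of the iteration in \cite{DMP}. The closest work to ours is that of Giselsson and Boyd \cite{GB}. They showed that Peaceman--Rachford splitting \cite{LM} contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for condition number $\kappa$, that this is tight for that algorithm, and that the metric can be chosen to reduce $\kappa$. The upper bound in our main theorem is theirs. What we add is that no protocol does better, for any $Q$.

Communication lower bounds for convex optimization go back to \cite{TL}. The multi-round bounds in \cite{AS,Scaman,KAK} hold for specially constructed problems within a class, and restrict the operations that agents may perform. Arjevani and Shamir \cite{AS} removed the restriction for a single round and asked for multi-round bounds without it. Our bounds are of this kind, in the model of \cite{DMP}. Moreover, the coupling is prescribed, so the hard instance has to be built around an arbitrary $Q$.

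Several ingredients are classical. Geometrically decaying chains appear in \cite{Nesterov}. The optimality conditions for scaling go back to \cite{FS}, and the separation argument that we use for games is modeled on converse results in robust control \cite{Shamma}. Limiting progress to one link per round is the idea of pointer chasing \cite{NW}, and hiding an agent's relevant data among identically distributed decoys is used in \cite{ANRW}. The new step is to turn the dual solution of the scaling problem into a Gaussian chain. Every agent holds a part of every link, and yet the links are independent from the viewpoint of any one agent.

\subsection{Contributions of this work and organization of the paper}

All our lower bounds are worst-case over compact convex constraint sets. They hold for a fixed number of rounds as the number $N$ of slots grows, with messages of $2^{o(N)}$ bits.
\begin{enumerate}
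\item For every $Q\succ0$, every number of agents and all block sizes, we compute the minimax error after $k$ rounds. The value is exact in one norm, and exact up to a factor independent of $k$ in the Euclidean norm (Theorem~\ref{thm:main}).
\item We show that the number of rounds per digit can be of the order of the square of the number needed by any two coalitions that partition the agents, and that it is never of larger order (Proposition~\ref{prop:two}).
\item We find the optimal linear factor for each strongly convex slot cost with bounded, uniformly continuous Hessian (Theorem~\ref{thm:smooth}). We do the same for each irreducible, diagonally monotone quadratic game with scalar blocks (Theorem~\ref{thm:game}).
\item For each $Q\succeq0$ and constraint sets inside given balls, we find the asymptotic constant of the $1/k^2$ rate in objective value, up to an absolute factor (Theorem~\ref{thm:sing}).
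\end{enumerate}

Section~\ref{sec:form} sets up the model. Section~\ref{sec:main} states and proves the main result and compares it with Jacobi and two-coalition schemes. Section~\ref{sec:ext} states the extensions, which are proved in the Appendix. Section~\ref{sec:ev} evaluates the rates for vehicle charging, and Section~\ref{sec:end} lists what remains open.

\section{Decentralized problem formulation}\label{sec:form}

\subsection{Problem statement}

Agent $i=1,\ldots,m$ chooses $n_i$ variables in each of $N$ slots. Let $n=\sum_in_i$. We collect the decisions in a matrix $x\in\R^{n\times N}$, with row blocks $x^i\in\R^{n_i\times N}$ and columns $x(t)$. We write $\ip{x}{y}=\tr(x^\top y)$, $\|x\|^2=\ip xx$, and $\|x\|_A^2=\ip{x}{Ax}$ for $A\succeq0$. The set of symmetric block diagonal matrices with blocks of sizes $n_1,\ldots,n_m$ is denoted by $\cD$. The problem is
\begin{equation}\label{eq:P}
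\mathcal P:\quad\min_x\ f(x)=\ip{x}{Qx}+\ip{q}{x}\quad\text{subject to } x^i\in X^i,\ i=1,\ldots,m .
\end{equation}
This is the quadratic problem of \cite{DMP} with cost matrix $Q\otimes I_N$, the structure that arises in their case study. The constraints may couple different slots.

\begin{assumption}\label{ass:sets}
Each $X^i\subset\R^{n_i\times N}$ is non-empty, compact and convex. Unless stated otherwise, $Q=Q^\top\succ0$.
\end{assumption}

We denote the minimizer by $x_\star$. The matrix $Q$ and the block sizes are fixed. An \emph{instance} consists of $q$ and an initial guess $z_0$, which are public, and of the sets $X^i$, each known only to its owner.

A \emph{$k$-round protocol} operates as follows. In each round, all agents simultaneously broadcast $B$ bits. The message of agent $i$ is an arbitrary measurable function of $X^i$, the public data, all earlier messages and a shared random seed. After round $k$, a central authority outputs an estimate $z$, which is a measurable function of the public data, the messages and the seed.

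\begin{assumption}\label{ass:bits}
The message length $B=B(N)$ satisfies $B/N\to\infty$ and $(\ln B)/N\to0$ as $N\to\infty$.
\end{assumption}

For $A\succ0$, the minimax error is
\begin{equation}\label{eq:minimax}
\cE_{k,N}(A)=\inf_{k\text{-round protocols}}\ \ \sup_{\text{instances with }\|z_0-x_\star\|_A\le1}\ \E\|z-x_\star\|_A ,
\end{equation}
where the expectation is over the seed.

\begin{remark}[Information exchange]\label{rem:bits}
A ball of radius $R$ in $\R^{n_i\times N}$ has a net of $2^B$ points with precision $O(R\,2^{-B/(n_iN)})$. The first condition in Assumption~\ref{ass:bits} therefore lets an agent send one bounded decision with error $o(1)$. The second still permits Hessians, or any polynomial number of local solutions, in a single message. Broadcasts by the central authority are free, since every agent can reproduce its computations.
\end{remark}

\subsection{Optimally scaled algorithm}

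Define
\begin{equation}\label{eq:kappa}
\kappa_\star(Q)=\min\{\kappa:\ W\preceq Q\preceq\kappa W\text{ for some }W\in\cD,\ W\succ0\},\qquad
\rho_\star(Q)=\frac{\sqrt{\kappa_\star}-1}{\sqrt{\kappa_\star}+1}.
\end{equation}
The minimum is attained by compactness, and $\kappa_\star=1$ exactly when the agents are uncoupled. Fix an optimal $W$ and put
\begin{equation}\label{eq:D}
D=\sqrt{\kappa_\star}\,W,\qquad A_\star=(D+Q)D^{-1}(D+Q).
\end{equation}

\begin{algorithm}[h]
\caption{Regularized Jacobi step with central correction}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=0,\ldots,k-1$}
\STATE Each agent computes $x^i_{j+1}=\arg\min_{\zeta\in X^i}\{\ip{\nabla^if(z_j)}{\zeta}+\|\zeta-z_j^i\|^2_{D_i}\}$.
\STATE The central authority sets $z_{j+1}=z_j+2(D+Q)^{-1}D(x_{j+1}-z_j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In step 2, $\nabla^if$ is the $i$-th block of the gradient. This step minimizes $f$ over the variables of agent $i$ with regularization matrix $D_i-Q_{ii}$. The iteration of \cite{DMP} corresponds to $D_i=Q_{ii}+cI$ and $z_{j+1}=x_{j+1}$. With step 3, Algorithm~\ref{alg} is Peaceman--Rachford splitting in the metric $D$.

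\section{Main convergence result}\label{sec:main}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:sets} and \ref{ass:bits}, for every $k\ge1$ and every $A\succ0$,
\[
\liminf_{N\to\infty}\cE_{k,N}(A)\ge\rho_\star(Q)^k,\qquad\text{and}\qquad\lim_{N\to\infty}\cE_{k,N}(A_\star)=\rho_\star(Q)^k .
\]
The limit is attained by Algorithm~\ref{alg} with rounded messages.
\end{thm}

By equivalence of norms, $\limsup_N\cE_{k,N}(A)\le C\rho_\star^k$ for every $A\succ0$, with $C$ independent of $k$. If $\rho_\star>0$, reducing the error by a factor $\varepsilon$ therefore takes $\ln(1/\varepsilon)/\ln(1/\rho_\star)+O(1)$ rounds for large $N$. This is about $\frac12\sqrt{\kappa_\star}\ln(1/\varepsilon)$ when $\kappa_\star$ is large.

\subsection{Preliminary results}

The results of this subsection apply to a general matrix $H$, which need not be symmetric or invertible. They are also used in the Appendix.

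\subsubsection{Certificates}

\begin{definition}
Let $H\in\R^{n\times n}$ and $\rho\in(0,1)$. A \emph{$\rho$-certificate} for $H$ consists of a matrix $D\in\cD$ and a centered, jointly Gaussian pair $(u,v)$ of vectors in $\R^n$ such that
\begin{enumerate}
\item[(C1)] $H(u+\rho v)=D(u-\rho v)$ almost surely;
\item[(C2)] $u^i$ and $v^i$ are independent, for each $i$;
\item[(C3)] $\E\ip{u^i}{D_iu^i}\le\E\ip{v^i}{D_iv^i}$, for each $i$.
\end{enumerate}
\end{definition}

When $H+D$ is invertible, (C1) says that the agents together can compute $v$ from $u$. By (C2), no agent learns anything about its block of $v$ from its block of $u$.

\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item Let $\lambda>1$ and $D\in\cD$. Suppose that $Y_+,Y_-\succeq0$ have the same diagonal blocks $\Sigma_i$ and satisfy $HY_+=\lambda DY_+$ and $HY_-=\lambda^{-1}DY_-$. Then $H$ has a $\rho$-certificate with $\rho=(\lambda-1)/(\lambda+1)$, in which $u^i$ and $v^i$ have covariance $\Sigma_i$.
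\item If $Q\succ0$ and $\rho_\star(Q)>0$, then $Q$ has a $\rho_\star$-certificate with $\E\|u+\rho_\star v\|^2>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Take independent $a\sim\mathcal N(0,Y_+/2)$ and $b\sim\mathcal N(0,Y_-/2)$, and set $u=b+a$, $v=b-a$. Both $u^i$ and $v^i$ have covariance $\Sigma_i$, and their cross-covariance is $(\Sigma_i-\Sigma_i)/2=0$. This gives (C2) and (C3). Almost surely $Ha=\lambda Da$ and $Hb=\lambda^{-1}Db$. Since $\lambda=(1+\rho)/(1-\rho)$,
\[
H(u+\rho v)=H[(1+\rho)b+(1-\rho)a]=D[(1-\rho)b+(1+\rho)a]=D(u-\rho v).
\]

2) The semidefinite program $\max\{s:\ sQ\preceq W\preceq Q,\ W\in\cD\}$ has value $1/\kappa_\star$ and is strictly feasible at $(s,W)=(-1,0)$. An optimal $W$ therefore admits multipliers $Y_+,Y_-\succeq0$ for the two inequalities. Stationarity in $W$ says that they have equal diagonal blocks, and stationarity in $s$ gives $\tr(QY_+)=1$. Complementary slackness gives $QY_+=\kappa_\star WY_+$ and $QY_-=WY_-$. Apply part 1 with $\lambda=\sqrt{\kappa_\star}$ and $D=\lambda W$. Finally, $\E\|u+\rho_\star v\|^2=(1+\rho_\star^2)\tr Y_+>0$.
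\end{proof}

\subsubsection{Random constraint sets}

Fix a $\rho$-certificate for $H$ and a scale $\sigma>0$. Put $\alpha_l=\sigma\rho^{l-1}$ and $M=BN$. The \emph{layers} $(u_l,v_l)$, $l=0,\ldots,N$, are independent pairs of $n\times N$ matrices, whose pairs of columns are independent copies of $(u,v)/\sqrt N$. Let $\Xi$ denote the collection of all layers. The \emph{links} are
\[
w_l=v_{l-1}+u_l,\qquad l=1,\ldots,N .
\]
By (C2), for each fixed $i$ the blocks $w_1^i,\ldots,w_N^i$ are independent, with a common Gaussian law $\nu_i$.

Agent $i$ receives $N$ lists of $M$ entries each. Its $l$-th list $L^i_l$ contains $w^i_l$, planted at a uniformly random position, and $M-1$ \emph{decoys} with law $\nu_i$. All positions and decoys are independent of each other and of $\Xi$. Define
\begin{equation}\label{eq:inst}
Z^i=\sum_{l=1}^N\alpha_l\conv(\{0\}\cup L^i_l),\qquad \bar x=\sum_{l=1}^N\alpha_lw_l,\qquad \bar q=-2\sigma(H+D)v_0 ,
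\end{equation}
where the first sum is a Minkowski sum. Then $Z=Z^1\times\cdots\times Z^m$ is a polytope containing $0$ and $\bar x$.

A \emph{list protocol} is a deterministic protocol whose public input is $v_0$ and in which the private input of agent $i$ is its collection of lists. Below, $k$ and $\sigma$ are fixed and Assumption~\ref{ass:bits} holds. All terms $o(1)$ and $O(1)$ refer to $N\to\infty$ and are uniform over protocols.

\subsubsection{Each round reveals one link}

For $0\le s\le N$, let $\PP_s$ be the experiment in which only the links $w_1,\ldots,w_s$ are planted, and every later list consists of $M$ decoys. The actual experiment is $\PP_N$. Let $\tau_r$ be the transcript of the first $r$ rounds.

\begin{lemma}\label{lem:round}
For every $k$-round list protocol, the laws of $(\Xi,\tau_k)$ under $\PP_N$ and $\PP_k$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
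Let $\delta_r$ be the maximum over $s\ge r$ of the distance between the laws of $(\Xi,\tau_r)$ under $\PP_s$ and $\PP_r$. Clearly $\delta_0=0$. Put $\pi_0=2^{-mkB}/M$. We prove that, for $1\le r\le k$,
\begin{equation}\label{eq:rec}
\delta_r\le m\Big(\delta_{r-1}+\frac1M+\sqrt{\frac{\ln(1/\pi_0)}{2M}}\Big).
\end{equation}
Since $M=BN$, this gives $\delta_k=o(1)$. Fix $s\ge r\ge1$.

\emph{Step 1: factorization.} Let $\tau$ be a string of messages for $r$ rounds. Call the lists of agent $i$ \emph{consistent} with $\tau$ if in each round, when shown the earlier messages of $\tau$, the agent sends its own message in $\tau$. Let $\pi^i_s(\tau)$ be the probability of this event under $\PP_s$, given $\Xi$. It depends on $\Xi$ only through $(v_0,w^i_1,\ldots,w^i_s)$. It depends on $\tau$ only through the part $\tau^i$ formed by the first $r-1$ rounds and the $r$-th message of agent $i$.

Given $\Xi$, the lists of different agents are independent, so
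\begin{equation}\label{eq:prod}
\PP_s(\tau_r=\tau\mid\Xi)=\prod_{i=1}^m\pi^i_s(\tau).
\end{equation}
For non-negative numbers $a_i$ we have $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+$. The distance to be estimated is thus at most
\begin{equation}\label{eq:tv}
\sum_{i=1}^m\E_{\PP_r}\big(1-\pi^i_s(\tau_r)/\pi^i_r(\tau_r)\big)_+ .
\end{equation}
Fix $i$. There are at most $2^{mkB}$ transcripts, so \eqref{eq:prod} gives $\PP_r(\pi^i_r(\tau_r)<\pi_0)\le1/M$. It remains to bound the mean of
\[
\Phi=(1-\pi^i_s/\pi^i_r)_+\,\one\{\pi^i_r\ge\pi_0\},
\]
which is a function of $(\Xi,\tau^i)$ with values in $[0,1]$.

\emph{Step 2: the later links of agent $i$ are unpredictable.} Under $\PP_r$, the conditional law of the $r$-th message of agent $i$ given $(\Xi,\tau_{r-1})$ is, by \eqref{eq:prod}, a ratio of two consistency probabilities of that agent. Hence it depends only on $(v_0,w^i_1,\ldots,w^i_r,\tau_{r-1})$. Where the denominator vanishes, let the message be a fixed string.

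Keep this conditional law, but draw $(\Xi,\tau_{r-1})$ from $\PP_{r-1}$. The mean of $\Phi$ changes by at most $\delta_{r-1}$. After the change, the tuple
\[
T=(v_0,w^i_1,\ldots,w^i_r,\tau^i)
\]
is generated from the layers $0,\ldots,r-1$, from $u^i_r$, and from randomness independent of $\Xi$. The blocks $w^i_{r+1},\ldots,w^i_s$ are functions of $v^i_r$ and of the layers after $r$. By (C2) they are independent of $T$, with law $\nu=\nu_i^{\otimes(s-r)}$. It therefore suffices to fix a value of $T$ with $\pi^i_r\ge\pi_0$ and to average $\Phi$ over $\nu$.

\emph{Step 3: a short transcript says little about a random entry.} Let $\mu$ be the product law, under $\PP_r$, of the entries of $L^i_{r+1},\ldots,L^i_s$. Let $\mu'$ be their law conditioned on consistency, for the fixed value of $T$. Then $d\mu'/d\mu\le1/\pi_0$, so the relative entropy satisfies $\mathrm{KL}(\mu'\|\mu)\le\ln(1/\pi_0)$.

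Draw the lists from $\mu'$ and select one entry from each, at independent uniform positions $J=(J_l)$. Let $\nu'$ be the law of the selected entries. Under $\mu$, conditioning on the values of the selected entries is the same as planting those values. By Bayes' rule, $d\nu'/d\nu=\pi^i_s/\pi^i_r$. The average of $\Phi$ is thus the total variation distance between $\nu'$ and $\nu$.

Let $\mu'_J$ be the marginal of $\mu'$ at the positions $J$. The $M$ cyclic shifts $J+j$ partition the entries. Relative entropy with respect to a product measure is superadditive, so
\[
\sum_{j=0}^{M-1}\mathrm{KL}(\mu'_{J+j}\|\nu)\le\ln(1/\pi_0).
\]
Averaging over $J$ and using convexity gives $\mathrm{KL}(\nu'\|\nu)\le\ln(1/\pi_0)/M$. Pinsker's inequality now bounds the average of $\Phi$ by the square root in \eqref{eq:rec}. Substituting in \eqref{eq:tv} proves \eqref{eq:rec}.
\end{proof}

\subsubsection{The planted point is nearly optimal and cannot be found}

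\begin{proposition}\label{prop:chain}
Fix $A\succeq0$ and put $\beta_A=\frac{\sigma^2}{1-\rho^2}\E\|u+\rho v\|_A^2$. Let $z$ be the output of a $k$-round list protocol. With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(a)] $\max_{x\in Z}\|x\|=O(1)$, the largest column norm of $\bar x-\sigma v_0$ is $o(1)$, and
\[
\|\bar x-\sigma v_0\|_A^2=\beta_A+o(1),\qquad \|\bar x^i\|^2=\frac{\sigma^2}{1-\rho^2}\E\big(\|u^i\|^2+\|v^i\|^2\big)+o(1).
\]
\item[(b)] $\ip{(2H\bar x+\bar q)^i}{x^i-\bar x^i}\ge-o(1)$, uniformly over $i$ and $x^i\in Z^i$.
\item[(c)] $\|z-\bar x\|^2_A\ge\rho^{2k}\beta_A-o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider all rows of the layers and decoys. There are $O(NM)=\mathrm e^{o(N)}$ of them. The inner product of any two is an average of $N$ independent products of Gaussian variables with bounded variances. By Bernstein's inequality, it deviates from its mean by more than $\eta\le1$ with probability at most $2\exp(-c_0N\eta^2)$, for a constant $c_0>0$. So, with probability $1-o(1)$, all these inner products are within $o(1)$ of their means. The same then holds for inner products of linear combinations of rows whose coefficients have bounded absolute sums. We work on this event.

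(a) We have
\begin{equation}\label{eq:layers}
\bar x=\sigma v_0+\sum_{l=1}^{N-1}\alpha_l(u_l+\rho v_l)+\alpha_Nu_N .
\end{equation}
The two norm identities follow by taking means in \eqref{eq:layers} and \eqref{eq:inst}. The bound on $Z$ follows from $\sum_l\alpha_l\le\sigma/(1-\rho)$. The columns of $\bar x-\sigma v_0$ are centered Gaussians with covariance $O(1/N)$, so their largest norm is $O(\sqrt{(\ln N)/N})$ with probability $1-o(1)$.

(b) Put $y=\sum_{l=1}^N\alpha_lD(u_l-v_{l-1})$. By \eqref{eq:layers}, (C1) and $\alpha_{l+1}=\rho\alpha_l$,
\[
H\bar x+\bar q/2=y+\alpha_N(H-D)u_N,
\]
and the last term has norm $o(1)$. By (C2) and (C3),
\[
\E\ip{y^i}{w^i_l}=\alpha_l\big(\E\ip{u^i}{D_iu^i}-\E\ip{v^i}{D_iv^i}\big)\le0 ,
\]
while the inner product of $y^i$ with a decoy has mean zero. Thus $\ip{y^i}{g-w^i_l}\ge-o(1)$, uniformly over $l$ and $g\in\{0\}\cup L^i_l$. Taking convex combinations and summing with the weights $\alpha_l$ proves (b).

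(c) We may assume $\beta_A>0$. Let $h=\sum_{l=k+1}^{N-1}\alpha_l(u_l+\rho v_l)$. Both $\|h\|_A^2$ and $\ip{\bar x}{Ah}$ equal $\rho^{2k}\beta_A+o(1)$.

Under $\PP_k$, the output $z$ is independent of $h$. Given $z$, the variable $\ip{z}{Ah}$ is then a centered Gaussian with variance $O(\|z\|_A^2/N)$. Hence $|\ip z{Ah}|\le N^{-1/4}\|z\|_A$ with probability $1-o(1)$. This event is determined by $(\Xi,\tau_k)$, so by Lemma~\ref{lem:round} it also has probability $1-o(1)$ under $\PP_N$. On it,
\[
\|z-\bar x\|_A\|h\|_A\ge\ip{\bar x-z}{Ah}\ge\rho^{2k}\beta_A-o(1)-N^{-1/4}\big(\|z-\bar x\|_A+\|\bar x\|_A\big).
\]
Rearranging gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Lower bound.} We may assume $\rho_\star>0$. Take $H=Q$ and the certificate in part 2 of Lemma~\ref{lem:cert}. Fix $\eta\in(0,1)$ and choose $\sigma$ so that $\beta_A=1-\eta$. Consider the random instance $X^i=Z^i$, $q=\bar q$, $z_0=\sigma v_0$. For each value of its seed, a protocol acts on this instance as a list protocol.

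Optimality of $x_\star$ gives $\ip{2Qx_\star+\bar q}{\bar x-x_\star}\ge0$. Adding the inequalities of Proposition~\ref{prop:chain}(b) at $x=x_\star$ yields
\begin{equation}\label{eq:close}
2\ip{x_\star-\bar x}{Q(x_\star-\bar x)}\le o(1),
\end{equation}
so $\|x_\star-\bar x\|=o(1)$. By parts (a) and (c), with probability $1-o(1)$ we have both
\[
\|z_0-x_\star\|_A\le1\qquad\text{and}\qquad\|z-x_\star\|_A\ge\sqrt{1-\eta}\,\rho_\star^k-o(1).
\]
Averaging over the seed shows that some instance admissible in \eqref{eq:minimax} has expected error at least $\sqrt{1-\eta}\,\rho_\star^k-o(1)$. Let $N\to\infty$ and then $\eta\to0$.

\emph{Upper bound.} We recall the argument of \cite{LM,GB}, with $D$ as in \eqref{eq:D}. Put $e_j=z_j-x_\star$ and $\Delta=x_{j+1}-x_\star$. Adding the optimality conditions of $x^i_{j+1}$ and $x^i_\star$ over $X^i$ gives $\|\Delta^i\|^2_{D_i}\le\ip{\Delta^i}{((D-Q)e_j)^i}$. Step 3 gives $(D+Q)e_{j+1}=2D\Delta-(D-Q)e_j$. Expanding the square, we obtain
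\begin{equation}\label{eq:block}
\|((D+Q)e_{j+1})^i\|_{D_i^{-1}}\le\|((D-Q)e_j)^i\|_{D_i^{-1}},\qquad i=1,\ldots,m.
\end{equation}
Every eigenvalue $\mu$ of $D^{-1/2}QD^{-1/2}$ lies in $[\kappa_\star^{-1/2},\kappa_\star^{1/2}]$, so $|1-\mu|\le\rho_\star(1+\mu)$. Hence $\|e_{j+1}\|_{A_\star}\le\rho_\star\|e_j\|_{A_\star}$.

As long as $\|e_j\|_{A_\star}\le2$, the increments $x^i_{j+1}-z^i_j$ are bounded independently of $N$ and of the instance. By Remark~\ref{rem:bits}, rounding them to $B$ bits adds an error $o(1)$ in each round. Therefore $\|e_k\|_{A_\star}\le\rho_\star^k+o(1)$. \hfill$\square$

\subsection{Connection with Jacobi and two-coalition schemes}\label{sec:comp}

\subsubsection{Comparison with the regularized Jacobi algorithm}
Let $Q_d$ be the block diagonal part of $Q$ and $Q_z=Q-Q_d$. The condition $c>\lambda_{\max}(Q_z)$ of \cite{DMP} says that $W=Q_d+cI\succ Q$. By \eqref{eq:kappa}, the smallest eigenvalue of $W^{-1}Q$ is then at most $1/\kappa_\star$. When the constraints are inactive, the Jacobi error obeys $e_{j+1}=(I-W^{-1}Q)e_j$. Its worst-case factor is thus at least $1-1/\kappa_\star$. The iteration needs at least $(\kappa_\star-1)\ln(1/\varepsilon)$ rounds in the worst case, against the optimal $\frac12\sqrt{\kappa_\star}\ln(1/\varepsilon)$.

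\subsubsection{Dependence on the number of agents}
Suppose that the agents form two coalitions, each of which pools its constraint sets. The result is a problem with two blocks. Let $\kappa_2(Q)$ be the largest value of \eqref{eq:kappa} over all such partitions. Algorithm~\ref{alg} solves each of these problems at the rate given by $\kappa_2$ or faster. A lower bound obtained by merging the agents into two parties therefore cannot go beyond $\kappa_2$.

The next result shows how much such a bound can miss. It parallels the quadratic gap between the norm and the completely bounded norm in the theory of similarity problems \cite{Pisier}.

\begin{proposition}\label{prop:two}
For $m\ge2$ and $Q\succ0$ we have $\kappa_2\le\kappa_\star\le\kappa_2^2$. For every even $m$ there is a $Q\succ0$, with blocks of size $2^{m/2}$, such that $\kappa_\star=m^2/4$ and $\kappa_2\le3m/2$.
\end{proposition}

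\begin{proof}
Encode a partition by $S=\diag(s_1I,\ldots,s_mI)$ with $s_i=\pm1$. We claim that its value in \eqref{eq:kappa} is the least $\kappa$ with $SQS\preceq\kappa Q$. If $W\preceq Q\preceq\kappa W$ and $SWS=W$, then $SQS\preceq\kappa W\preceq\kappa Q$. Conversely, $SQS\preceq\kappa Q$ implies $Q/\kappa\preceq SQS$, and then $W=(Q+SQS)/(1+\kappa)$ is feasible. This proves the claim.

Averaging $Q/\kappa_2\preceq SQS\preceq\kappa_2Q$ over all signs gives $Q/\kappa_2\preceq Q_d\preceq\kappa_2Q$, so $\kappa_\star\le\kappa_2^2$. Merging blocks enlarges $\cD$, so $\kappa_2\le\kappa_\star$.

For the example let $m=2r$. Take symmetric orthogonal matrices $J_1,\ldots,J_r$ that anticommute pairwise, namely
\[
J_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-j)} .
\]
Let $U$ be the column of $m$ blocks $I/\sqrt m$. Let $V$ be the column of blocks $(J_1,\ldots,J_r,-J_1,\ldots,-J_r)/\sqrt m$. Then $U^\top U=V^\top V=I$ and $U^\top V=0$. All diagonal blocks of $UU^\top$ and $VV^\top$ equal $I/m$. Define
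\[
Q=I+(r-1)UU^\top-(1-1/r)VV^\top .
\]
Its condition number is $r^2$. If $W\in\cD$ and $W\preceq Q\preceq\kappa W$, then
\[
r2^r=\tr(QUU^\top)\le\kappa\tr(WUU^\top)=\kappa\tr(WVV^\top)\le\kappa\tr(QVV^\top)=\kappa2^r/r .
\]
Hence $\kappa_\star=r^2$.

Next, $U^\top SV=\frac1m\sum_{j\le r}(s_j-s_{r+j})J_j$ has norm at most $2\sqrt r/m=1/\sqrt r$, by anticommutation. Write $\xi\in\R^n$ as $V\zeta+\xi'$ with $V^\top\xi'=0$. Then $\|\xi\|_Q^2\ge\|\zeta\|^2/r+\|\xi'\|^2$, and so
\[
\|S\xi\|_Q^2\le\|\xi\|^2+r\|U^\top S\xi\|^2\le r\|\xi\|_Q^2+r\big(\|\zeta\|/\sqrt r+\|\xi'\|\big)^2\le3r\|\xi\|_Q^2 .
\]
Thus $\kappa_2\le3r$.
\end{proof}

\section{Extension to other cost functions}\label{sec:ext}

We keep Assumption~\ref{ass:bits} and the conditions on the sets $X^i$. We call $\rho$ the \emph{optimal factor} of a problem if two conditions hold. First, $\liminf_N\cE_{k,N}(I)\ge\rho^k$ for all $k\ge1$. Second, for each $\eta>0$ there is a $C$ such that $\limsup_N\cE_{k,N}(I)\le C(\rho+\eta)^k$ for all $k\ge1$.

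\subsection{Differentiable convex costs}

\begin{thm}\label{thm:smooth}
Let $f(x)=\sum_{t=1}^N\varphi(x(t))+\ip qx$, where $\varphi\in C^2(\R^n)$ is public. Suppose that $\nabla^2\varphi$ is uniformly continuous and that $\mu I\preceq\nabla^2\varphi\preceq LI$ with $\mu>0$. Then the optimal factor is $\rho_\varphi=\sup_{\xi\in\R^n}\rho_\star(\nabla^2\varphi(\xi))$.
\end{thm}

The scaling is optimized separately at each point $\xi$. No single scaling has to suit all Hessians.

\subsection{Non-cooperative agents}

Let $n_i=1$ for all $i$, and let $Q\in\R^{m\times m}$ be possibly non-symmetric. Agent $i$ minimizes
\[
Q_{ii}\|x^i\|^2+\Big\langle2\sum_{j\ne i}Q_{ij}x^j+q^i,\ x^i\Big\rangle
\]
over $X^i$. We call the game \emph{diagonally monotone} if $G_0Q+Q^\top G_0\succ0$ for some diagonal $G_0\succ0$. It then has a unique Nash equilibrium \cite{Rosen}, which takes the place of $x_\star$ in \eqref{eq:minimax}. Also, $D+Q$ is invertible for every diagonal $D\succ0$.

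\begin{thm}\label{thm:game}
If the game is diagonally monotone and $Q$ is irreducible, then the optimal factor is
\[
\rho_{\rm N}=\inf_{D,G\succ0\ \mathrm{diagonal}}\ \max_{\xi\ne0}\frac{\|(D-Q)\xi\|_{GD^{-1}}}{\|(D+Q)\xi\|_{GD^{-1}}}<1 .
\]
\end{thm}

\subsection{Singular coupling}

Return to \eqref{eq:P} with general block sizes, and let $Q=Q^\top\succeq0$. Minimizers need not be unique, so we measure the objective value. Fix radii $R_i>0$ and allow all instances with $X^i\subseteq\{\|x^i\|\le R_i\}$. After $k$ rounds, each agent selects $\hat x^i\in X^i$ using everything it knows. Let $\mathcal F_{k,N}$ be the minimax value of $\E f(\hat x)-f(x_\star)$. Writing $\Lambda=\diag(c_1I_{n_1},\ldots,c_mI_{n_m})$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\inf\Big\{\sum_ic_iR_i^2:\ c_i\ge0,\ W\in\cD,\ W\succeq Q,\ \|\xi\|_W\le\|\xi\|_\Lambda\text{ for all }\xi\in\ker Q\Big\}.
\end{equation}

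\begin{thm}\label{thm:sing}
For every $Q\succeq0$,
\[
\liminf_{N\to\infty}\mathcal F_{k,N}\ge\frac{\Gamma}{60(k+2)^2}\ \text{ for all }k\ge1,\qquad\text{and}\qquad
\limsup_{k\to\infty}\,k^2\limsup_{N\to\infty}\mathcal F_{k,N}\le4\Gamma .
\]
Moreover, $\Gamma=0$ if and only if $\ker Q$ is a product of subspaces of $\R^{n_1},\ldots,\R^{n_m}$.
\end{thm}

\section{Optimal charging of electric vehicles}\label{sec:ev}

\subsection{Problem setup}

Consider $m\ge2$ vehicles with charging profiles $x^i\in\R^{1\times N}$, a base demand $d$ and a constant price coefficient $p>0$. Take the cost
\[
\frac pm\Big\|d+\sum_ix^i\Big\|^2+\delta\sum_i\|x^i\|^2,\qquad\text{so that}\qquad Q=\frac pm\one\one^\top+\delta I .
\]
The cost in \cite{DMP} has $\delta=0$, and $\delta>0$ adds a penalty for battery wear. Our lower bounds concern protocols that must handle arbitrary convex vehicle models. They do not apply if each $X^i$ is known to be a box cut by one energy constraint, since such a set has a short description.

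\subsection{Optimal rates}

If $\delta>0$, averaging $W$ in \eqref{eq:kappa} over permutations shows that a multiple of the identity is optimal. Hence $\kappa_\star=1+p/\delta$, whatever the size of the fleet.

If $\delta=0$ and no $R_i$ exceeds the sum of the others, then $\Gamma=\frac pm(\sum_iR_i)^2$. The choice $W=\Lambda=\frac pm(\sum_jR_j)\diag(1/R_i)$ attains this value, and it is feasible by the Cauchy--Schwarz inequality. Conversely, take planar vectors of lengths $R_i$ with zero sum. Their coordinates form two vectors $\xi_1,\xi_2\in\ker Q$. Every feasible pair then satisfies
\[
\frac pm\Big(\sum_iR_i\Big)^2\le\sum_iW_iR_i^2=\|\xi_1\|_W^2+\|\xi_2\|_W^2\le\sum_ic_iR_i^2 .
\]
For equal radii this optimal metric is $W=pI=Q_d+\lambda_{\max}(Q_z)I$, which is exactly the threshold of \cite{DMP}. By the proof of Theorem~\ref{thm:sing}, their local step at that threshold, combined with momentum, is asymptotically optimal up to an absolute factor.

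If instead each vehicle minimizes its own bill $\frac pm\ip{d+\sum_jx^j}{x^i}$, the equilibrium solves \eqref{eq:P} with $Q=\frac p{2m}(\one\one^\top+I)$. Here $\kappa_\star=m+1$. For $m=100$ and large $N$, exactly $70$ rounds are necessary and sufficient to reduce the error by $10^{-6}$ in the norm of Theorem~\ref{thm:main}. By Section~\ref{sec:comp}, the Jacobi iteration with $c>\lambda_{\max}(Q_z)$ needs at least $1389$ rounds in the worst case.

\section{Concluding remarks}\label{sec:end}

For a positive definite coupling matrix and general convex constraints of high dimension, the best possible decentralized rate is determined by the optimal block diagonal condition number. Further local computation, randomization and messages of subexponential length do not improve it.

Three questions remain open. Our lower bounds let $N$ grow with $k$ fixed, and they do not describe many rounds at a fixed horizon. The two constants in Theorem~\ref{thm:sing} do not match. Finally, Theorem~\ref{thm:game} covers only games with one variable per agent and slot.

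\appendix

\subsubsection*{Proof of Theorem~\ref{thm:smooth}}

\emph{Lower bound.} Fix $\xi$ and put $H=\nabla^2\varphi(\xi)/2$. We may assume $\rho_\star(H)>0$. Use the certificate in part 2 of Lemma~\ref{lem:cert}, with $\sigma$ chosen so that $\beta_I=1-\eta$. With $\one\in\R^N$, take
\[
z_0=\xi\one^\top,\qquad X=Z+z_0-\sigma v_0,\qquad q=\bar q+2\sigma Hv_0-\nabla\varphi(\xi)\one^\top .
\]
The public data are functions of $v_0$. Let $x'=\bar x+z_0-\sigma v_0\in X$. By Proposition~\ref{prop:chain}(a), $x'-z_0$ has bounded norm and columns of norm $o(1)$. Continuity of the Hessian gives $\|\nabla f(x')-(2H\bar x+\bar q)\|=o(1)$.

As in \eqref{eq:close}, part (b) and strong convexity yield $\|x_\star-x'\|=o(1)$. So the instance is admissible with probability $1-o(1)$. Part (c), applied to the shifted output $z-z_0+\sigma v_0$, gives an error of at least $\sqrt{1-\eta}\,\rho_\star(H)^k-o(1)$. Average over the seed, let $N\to\infty$ and $\eta\to0$, and take the supremum over $\xi$.

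\emph{Upper bound.} Since $\kappa_\star\le L/\mu$ at every point, $\rho_\varphi<1$. We may assume $\rho_\varphi+\eta<1$. Projected gradient steps of size $1/L$ contract by $1-\mu/L$ and cost one round each. For any $\varepsilon>0$, they produce a point $z'$ with $\|z'-x_\star\|\le\varepsilon$ in a number of rounds depending only on $\varepsilon$ and $L/\mu$.

For each slot put $Q_t=\nabla^2\varphi(z'(t))/2$ and choose $D_t$ as in \eqref{eq:D}. Let $Q$ and $D$ now denote the operators that act on column $t$ by $Q_t$ and $D_t$. Their spectra lie in a compact subset of $(0,\infty)$ that depends only on $\mu$ and $L$. Hence $\|e\|_\star=\|(D+Q)e\|_{D^{-1}}$ is equivalent to $\|e\|$, uniformly in $N$. Let $K$ be the ratio of the two equivalence constants.

Run Algorithm~\ref{alg} from $z'$ with these operators and the true gradient. While $\|e_j\|\le K\varepsilon$,
\[
\nabla f(z_j)-\nabla f(x_\star)=2Qe_j+g_j,\qquad\|g_j\|\le\omega((K+1)\varepsilon)\,\|e_j\|,
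\]
where $\omega$ is the modulus of continuity of $\nabla^2\varphi$. The derivation of \eqref{eq:block} now gives
\[
\|(D+Q)e_{j+1}+g_j/2\|_{D^{-1}}\le\|(D-Q)e_j-g_j/2\|_{D^{-1}},
\]
so $\|e_{j+1}\|_\star\le\rho_\varphi\|e_j\|_\star+\|g_j\|_{D^{-1}}$. For small $\varepsilon$ this is at most $(\rho_\varphi+\eta)\|e_j\|_\star$. By induction, $\|e_j\|\le K\varepsilon$ holds for all $j$. The initial rounds are absorbed in $C$, and rounding adds $o(1)$ as before. \hfill$\square$

\subsubsection*{Proof of Theorem~\ref{thm:game}}

For diagonal $D,G\succ0$ we have
\begin{equation}\label{eq:cayley}
\|(D\pm Q)\xi\|^2_{GD^{-1}}=\xi^\top(GD+Q^\top GD^{-1}Q)\xi\pm\xi^\top(GQ+Q^\top G)\xi .
\end{equation}
Taking $G=G_0$ shows that $\rho_{\rm N}<1$.

\emph{Upper bound.} Run Algorithm~\ref{alg} with $2Qz+q$ in place of $\nabla f(z)$. The proof of \eqref{eq:block} did not use symmetry. Square these inequalities and sum them with weights $G_i$, for a nearly optimal pair $(D,G)$. This gives contraction by $\rho_{\rm N}+\eta$ in the norm $\|(D+Q)\,\cdot\,\|_{GD^{-1}}$. Rounding is handled as before.

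\emph{Lower bound.} Let $0<\rho<\rho_{\rm N}$ and $\theta=(1-\rho^2)/(1+\rho^2)$. For $Y\succeq0$ put $a_i=Y_{ii}$, $b_i=(QYQ^\top)_{ii}$ and $h_i=(QY)_{ii}$. We claim that some $Y\succeq0$ satisfies
\begin{equation}\label{eq:cone}
a_i>0,\qquad b_i>0,\qquad h_i<\theta\sqrt{a_ib_i},\qquad i=1,\ldots,m.
\end{equation}
These inequalities define an open convex cone in $\R^{3m}$. If the claim fails, some non-zero functional $\sum_i(U_ia_i+V_ib_i-2G_ih_i)$ is non-negative on this cone and non-positive on the image of the semidefinite cone. In terms of the diagonal matrices $U,V,G$, this means
\begin{equation}\label{eq:sep}
U_i,V_i,G_i\ge0,\qquad U_iV_i\ge\theta^2G_i^2,\qquad U+Q^\top VQ\preceq GQ+Q^\top G .
\end{equation}

Let $S=\{i:G_i=0\}$. For $i\in S$, the $i$-th diagonal entry in \eqref{eq:sep} gives $U_i+\sum_jV_jQ_{ji}^2\le0$. We have $Q_{ii}>0$ by diagonal monotonicity, and $V_j>0$ for $j\notin S$. So $U_i=V_i=0$, and $Q_{ji}=0$ for all $j\notin S$. The set $S$ cannot contain every index, because the functional is non-zero. Irreducibility then forces $S=\emptyset$.

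Put $D=\theta GV^{-1}$. Then $U\succeq\theta GD$ and $V=\theta GD^{-1}$, so $\theta(GD+Q^\top GD^{-1}Q)\preceq GQ+Q^\top G$. By \eqref{eq:cayley}, $\rho_{\rm N}^2\le(1-\theta)/(1+\theta)=\rho^2$. This contradiction proves the claim.

Take $Y$ as in \eqref{eq:cone} and $\xi\sim\mathcal N(0,Y)$. Now define
\[
D_i=\sqrt{b_i/a_i},\qquad u=\xi+D^{-1}Q\xi,\qquad v=(\xi-D^{-1}Q\xi)/\rho .
\]
Condition (C1) holds for $H=Q$. Condition (C2) holds because $\rho\,\E[u^iv^i]=a_i-b_i/D_i^2=0$. With $\theta_i=h_i/\sqrt{a_ib_i}<\theta$,
\[
\E(u^i)^2=2a_i(1+\theta_i)\le2a_i(1-\theta_i)/\rho^2=\E(v^i)^2,
\]
which is (C3). Also, $u+\rho v=2\xi$ is not identically zero.

Repeat the lower bound proof of Theorem~\ref{thm:main} with this certificate and $A=I$. Weight the equilibrium condition of agent $i$, and its inequality in Proposition~\ref{prop:chain}(b), by $(G_0)_{ii}$. This gives \eqref{eq:close} with $G_0Q$ in place of $Q$, so again $\|x_\star-\bar x\|=o(1)$. We obtain $\liminf_N\cE_{k,N}(I)\ge\rho^k$. Let $\rho\uparrow\rho_{\rm N}$. \hfill$\square$

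\subsubsection*{Proof of Theorem~\ref{thm:sing}}

\emph{Lower bound.} Put $\lambda=2k+3$ and $\rho=(\lambda-1)/(\lambda+1)=(k+1)/(k+2)$. Consider the semidefinite program
\[
\gamma=\min\Big\{\sum_ic_iR_i^2:\ c_i\ge0,\ D\in\cD,\ \lambda^{-1}D\preceq Q+\Lambda\preceq\lambda D\Big\}.
\]
It is strictly feasible with $D=\Lambda$ a large multiple of $I$, and its sublevel sets are compact. Fix an optimal pair and put $H=Q+\Lambda$. The pair $(\lambda D,\lambda^2\Lambda)$ is feasible in \eqref{eq:Gamma}, so $\gamma\ge\Gamma/\lambda^2$.

Let $Y'_+$ and $Y'_-$ be the multipliers of $H\preceq\lambda D$ and $\lambda^{-1}D\preceq H$. Stationarity in $D$ gives $(Y'_-)_{ii}=\lambda^2(Y'_+)_{ii}$. Stationarity in $c_i$ gives $\tr(Y'_--Y'_+)_{ii}\le R_i^2$, with equality if $c_i>0$. By complementary slackness, $Y_+=(\lambda^2-1)Y'_+$ and $Y_-=(1-\lambda^{-2})Y'_-$ satisfy the hypotheses in part 1 of Lemma~\ref{lem:cert}. We obtain a $\rho$-certificate for $H$ with
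\[
\E\|u^i\|^2=\E\|v^i\|^2\le R_i^2,\qquad\text{with equality if }c_i>0 .
\]

Fix $\eta\in(0,1)$. Take $\sigma^2=(1-\eta)(1-\rho^2)/2$, $q=\bar q$ and $X^i=Z^i\cap\{\|x^i\|\le R_i\}$, which contains $0$. By (C2), $\beta_\Lambda=(1-\eta)(1+\rho^2)\gamma/2$. By Proposition~\ref{prop:chain}(a), with probability $1-o(1)$ we have $\bar x\in X$ and $\|\bar x\|_\Lambda^2=(1-\eta)\gamma+o(1)$. Every $x\in X$ has $\|x\|_\Lambda^2\le\gamma$. Part (b) therefore gives
\begin{align*}
f(x)-f(x_\star)\ge f(x)-f(\bar x)&=\ip{2H\bar x+\bar q}{x-\bar x}+\|x-\bar x\|_H^2-\|x\|_\Lambda^2+\|\bar x\|_\Lambda^2\\
&\ge\|x-\bar x\|_\Lambda^2-\eta\gamma-o(1).
\end{align*}

By Remark~\ref{rem:bits}, the agents can announce $\hat x$ with error $o(1)$ in one further round. Part (c), for $k+1$ rounds, gives $\|\hat x-\bar x\|_\Lambda^2\ge\rho^{2k+2}\beta_\Lambda-o(1)$ with probability $1-o(1)$. Note that $\rho^{k+1}\ge1/\mathrm e$. Average over the seed, let $N\to\infty$ and then let $\eta\to0$. This yields
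\[
\liminf_N\mathcal F_{k,N}\ge\frac{\gamma}{2\mathrm e^2}\ge\frac{\Gamma}{2\mathrm e^2(2k+3)^2}\ge\frac\Gamma{60(k+2)^2}.
\]

\emph{Upper bound.} Choose $(W,\Lambda)$ feasible in \eqref{eq:Gamma} with value below $\Gamma+\eta$. After adding the same small multiple of $I$ to both, we may assume that they are positive definite.

Each iteration of the accelerated proximal gradient method in the metric $W$ is step 2 of Algorithm~\ref{alg} with $D=W$, followed by a public extrapolation. Since $Q\preceq W$, the gradient of $f$ is $2$-Lipschitz in this metric. By \cite[Theorem 4.4]{BT}, $j$ iterations from any point $z$ give a feasible $x_j$ with
\begin{equation}\label{eq:fista}
f(x_j)-f(x_\star)\le4\|z-x_\star\|_W^2/(j+1)^2 .
\end{equation}

Run $\lceil\sqrt k\rceil$ iterations from $0$. The result $x'$ satisfies $\|x'-x_\star\|_Q^2\le f(x')-f(x_\star)=O(1/k)$, uniformly in $N$ and in the instance. Let $\Pi$ be the projector of $\R^n$ onto $\ker Q$ that is orthogonal in the metric $\Lambda$, and put $z'=(I-\Pi)x'$. Since $I-\Pi$ vanishes on $\ker Q$, we have $\|(I-\Pi)\,\cdot\,\|_W\le C\|\cdot\|_Q$. Moreover, $\|\Pi x_\star\|_W\le\|\Pi x_\star\|_\Lambda\le\|x_\star\|_\Lambda$. Therefore
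\[
\|z'-x_\star\|_W\le\|(I-\Pi)(x'-x_\star)\|_W+\|\Pi x_\star\|_W\le O(k^{-1/2})+\sqrt{\Gamma+\eta}.
\]
Restart from $z'$ for the remaining rounds. By \eqref{eq:fista}, the final iterate $x$ has error at most $(4(\Gamma+\eta)+O(k^{-1/2}))/k^2$.

It remains to account for rounding, with $k$ fixed. All iterates are bounded, and step 2 is a Lipschitz function of $z_j$, uniformly in $N$ and $q$. So the rounded protocol ends at a feasible $\hat x$ with $\|\hat x-x\|=o(1)$. Comparing $\hat x$ with $x$ in the local problems that $\hat x$ solves gives $\ip q{\hat x-x}\le C'\|\hat x-x\|$, with $C'$ independent of $N$ and $q$. Hence $f(\hat x)\le f(x)+o(1)$. Letting $N\to\infty$, then $k\to\infty$ and then $\eta\to0$ proves the upper bound.

\emph{The case $\Gamma=0$.} If $\ker Q$ is a product, the orthogonal projector onto its complement lies in $\cD$. A large multiple of this projector is feasible in \eqref{eq:Gamma} with $\Lambda=0$.

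Conversely, suppose $\Gamma=0$. Let $\xi\in\ker Q$, and let $\xi'$ agree with $\xi$ in one block and vanish in the others. Every feasible pair satisfies $\|\xi'\|_Q\le\|\xi'\|_W\le\|\xi\|_W\le\|\xi\|_\Lambda$. The right-hand side can be made arbitrarily small, so $\xi'\in\ker Q$. Thus $\ker Q$ is a product. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{DMP} L.~Deori, K.~Margellos, and M.~Prandini, ``Regularized Jacobi iteration for decentralized convex optimization with separable constraints,'' arXiv:1604.07814, 2016.
\bibitem{BMG} G.~Banjac, K.~Margellos, and P.~J. Goulart, ``On the convergence of a regularized Jacobi algorithm for convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{GB} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas-Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{LM} P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, 1979.
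\bibitem{TL} J.~N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol.~3, 1987.
\bibitem{AS} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NIPS}, 2015.
\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{KAK} N.~Kluger, A.~Attia, and T.~Koren, ``Near-optimal decentralized stochastic convex optimization over networks,'' arXiv:2606.04757, 2026.
\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{FS} G.~E. Forsythe and E.~G. Straus, ``On best conditioned matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
\bibitem{Shamma} J.~S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.
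\bibitem{NW} N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol.~22, 1993.
\bibitem{ANRW} N.~Alon, N.~Nisan, R.~Raz, and O.~Weinstein, ``Welfare maximization with limited interaction,'' in \emph{Proc. FOCS}, 2015.
\bibitem{Pisier} G.~Pisier, \emph{Similarity Problems and Completely Bounded Maps}, 2nd~ed. Springer, 2001.
\bibitem{Rosen} J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, 1965.
\bibitem{BT} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.
\end{thebibliography}

\end{document}
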